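\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{\textbf{Limits of the squashed entanglement bound for depolarizing and qubit channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squashed entanglement of a channel bounds its two-way assisted quantum and secret-key capacities from above. This paper asks how good the bound becomes when the squashing channel is chosen optimally, with no restriction on its dimension. For every qubit Pauli channel and every depolarizing channel that is neither unitary nor entanglement breaking, we prove that it remains strictly above the relative entropy bound, so that it is never tight. For depolarizing channels, the ratio of the two bounds is at most an absolute constant. In each fixed dimension it tends to exactly $\pi^2/4$ at the entanglement-breaking threshold, and we also find the low-noise expansion through the term linear in the noise. For qubits the threshold law needs no symmetry: as a qubit channel approaches an entanglement-breaking channel whose Choi state has full rank, its squashed entanglement is asymptotic to $\pi^2C^2/8$ nats, where $C$ is the concurrence of its Choi state. The lower bounds come from complex interpolation, and the extensions that match them at the threshold are built from bosonic Gaussian states.
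\end{abstract}

\section{Introduction}

A converse bound defined by an infimum is easy to use, since any trial point gives a valid bound. It is much harder to tell whether a poor result is the fault of the trial point or of the method. The \textit{squashed entanglement} of Christandl and Winter \cite{CW04} is a case in point. For a state $\rho_{AB}$ it is
\begin{equation}
\Esq(\rho)\equiv\tfrac12\inf I(A;B|E')=\tfrac12\inf\left[H(A|E')+H(A|F)\right],\label{eq:def}
\end{equation}
with the infimum taken over pure states $\psi_{ABE'F}$ that extend $\rho_{AB}$. No finite dimension of $E'$ suffices in general, even for two qubits \cite{AS26}.

Takeoka, Guha, and Wilde \cite{TGW14} defined $\Esq(\mathcal N)$ for a channel $\mathcal N$ by maximizing (\ref{eq:def}) over the states that one use of $\mathcal N$ can distribute. They proved that
\[
Q_2(\mathcal N)\le P_2(\mathcal N)\le\Esq(\mathcal N),
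\]
where $Q_2$ and $P_2$ are the quantum and secret-key capacities with two-way classical communication. They then tried particular squashing channels for bosonic channels and for Pauli channels. For the pure-loss channel with unconstrained energy, De Palma later showed that their choice is optimal \cite{DP19}. For the depolarizing channel it is certainly not: as they pointed out, their bound stays positive after the channel has become entanglement breaking.

Goodenough, Elkouss, and Wehner used convexity to obtain a bound that vanishes at this threshold, at a linear rate \cite{GEW16}. The entanglement of formation \cite{W98} gives a bound of order $C^2\ln(1/C)$ in the concurrence $C$, and it strictly exceeds $\Esq$ on every mixed entangled two-qubit state \cite{QHG26}. The competing converse is the relative entropy of entanglement \cite{R99,PLOB17}. For a depolarizing channel in dimension $d$ with entanglement fidelity $f\ge1/d$, it reads
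\begin{equation}
P_2\le R_d(f)\equiv f\ln(df)+(1-f)\ln\frac{d(1-f)}{d-1}.\label{eq:plob}
\end{equation}
The same bound holds, with $d=2$, for a qubit Pauli channel whose largest probability is $f\ge1/2$. Squashing can beat the relative entropy by an unbounded factor on other states \cite{CSW12}. One may therefore ask whether a better squashing channel would reach (\ref{eq:plob}), or improve on it.

To decide this one needs lower bounds on $\Esq$. Those of \cite{BCY11,LW14} pass through measured distances to the separable states. Lami recently used complex interpolation to show that $\Esq$ is at least the PPT distillable entanglement, and that $\Esq\ge f\ln d-\ln(2+1/d)$ for a state with singlet fraction $f$ \cite{L26}. None of these bounds exceeds $R_d(f)$ on the output of a depolarizing channel. Fawzi and Fawzi \cite{FF22} gave a hierarchy of semidefinite programs, whose first level is numerically close to heuristic upper bounds for two-qubit Werner states. To our knowledge, even the order at which $\Esq$ vanishes at the threshold has not been determined.

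\section{Summary of results}

All logarithms are natural. Let $\mathcal D_{d,f}$ be the depolarizing channel in dimension $d\ge2$ with entanglement fidelity $f$. The results are as follows.

\begin{enumerate}
\item Every state on $\mathbb C^d\otimes\mathbb C^d$ with singlet fraction $f\in(1/d,1)$ satisfies $\Esq>R_d(f)$ (Theorem~\ref{thm:strict}). Hence no squashing channel reaches (\ref{eq:plob}) for a qubit Pauli channel or a depolarizing channel that is neither unitary nor entanglement breaking (Corollary~\ref{cor:pauli}).

\item For depolarizing channels this lower bound has the right order throughout. The ratio $\Esq(\mathcal D_{d,f})/R_d(f)$ is bounded uniformly in $d$ and $f\in(1/d,1)$, it tends to $1$ as $df\to\infty$, and for each fixed $d$,
\[
\lim_{f\downarrow1/d}\frac{\Esq(\mathcal D_{d,f})}{R_d(f)}=\frac{\pi^2}{4}
\]
(Theorem~\ref{thm:ratio}).

\item For fixed $d$ and $\varepsilon\to0$,
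\[
\Esq(\mathcal D_{d,1-\varepsilon})=\ln d-\frac\varepsilon2\ln\frac{2e(d^2-1)}{\varepsilon}+O(\varepsilon^{3/2})
\]
(Theorem~\ref{thm:low}). To leading order, optimal squashing thus detects half of the capacity that weak noise destroys.

\item If qubit channels $\mathcal N$ that are not entanglement breaking converge to an entanglement-breaking channel with a full-rank Choi state, then
\[
\Esq(\mathcal N)=\left(\frac{\pi^2}{8}+o(1)\right)C(\mathcal N)^2,
\]
where $C(\mathcal N)$ is the concurrence of the Choi state. The same law holds for two-qubit states that converge to a full-rank separable state (Theorem~\ref{thm:qubit} and Corollary~\ref{cor:qubit}). For some non-unital channels this value is smaller than the relative entropy of entanglement of the channel (Remark~\ref{rem:example}).
\end{enumerate}

The interpolation principle in Section~\ref{sec:interp} is a variant of Lami's argument \cite[Section~IV]{L26}, and we do not claim it as new. The new ingredients are the analytic functions to which it is applied and the extensions that match the resulting bounds.

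We use several standard facts without further comment. The squashed entanglement is convex, vanishes on separable states, and does not increase under LOCC \cite{CW04}. Conditional mutual information does not increase under local channels on $A$ and $B$. The value of (\ref{eq:def}) is the same whether $E'$ is required to be finite dimensional or not \cite{S16}. We write $\Gamma$ for transposition on $A$, $\|\cdot\|$ for the operator norm, and $\Phi$ for the projector onto $\ket\Phi=d^{-1/2}\sum_i\ket{ii}$.

\section{Lower bounds from the partial transpose}

All systems in this section are finite dimensional.

\subsection{An interpolation inequality}\label{sec:interp}

We first need a norm estimate. The case $O=I$ is the operator inequality of Lin, Kim, and Hsieh \cite{LKH23}, and the general case is a counterpart of \cite[Lemma~8]{L26}.

\begin{lemma}\label{lem:norm}
Let $\mu_{AE'}$ and $\nu_{AF}$ be positive definite, with partial traces $\mu_{E'}$ and $\nu_F$. Every operator $O$ on $AB$ satisfies
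\[
\big\|\mu_{AE'}^{1/2}\,\nu_F^{-1/2}\,O\,\mu_{E'}^{-1/2}\,\nu_{AF}^{1/2}\big\|\le\|O^\Gamma\|.
\]
\end{lemma}

\begin{proof}
The operator on the left is $XOY^\dagger$, where $X=\mu_{AE'}^{1/2}\mu_{E'}^{-1/2}$ and $Y=\nu_{AF}^{1/2}\nu_F^{-1/2}$. Their blocks $X_{ij}$ and $Y_{kl}$ with respect to $A$ act on $E'$ and $F$ respectively, and $\sum X_{ij}^\dagger X_{ij}=I$, $\sum Y_{kl}^\dagger Y_{kl}=I$. For unit vectors $u=\sum\ket{ib}\otimes u_{ib}$ and $v=\sum\ket{kc}\otimes v_{kc}$,
\[
\langle u,XOY^\dagger v\rangle=\sum O_{jb,lc}\,\langle Y_{kl}u_{ib},X_{ij}v_{kc}\rangle=\sum(O^\Gamma)_{lb,jc}\,\langle U_{lb},V_{jc}\rangle,
\]
where $U_{lb}=\bigoplus_{i,k}Y_{kl}u_{ib}$ and $V_{jc}=\bigoplus_{i,k}X_{ij}v_{kc}$. Since $\sum\|U_{lb}\|^2=\sum\|V_{jc}\|^2=1$, the last expression has modulus at most $\|O^\Gamma\|$.
\end{proof}

Let $S$ be the strip $0\le\re z\le1/2$. We call the lines $z=it$ and $z=1/2+it$ its left and right edges.

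\begin{lemma}\label{lem:interp}
Let $O(z)$ be an operator on $AB$ that is analytic in a neighborhood of $S$, grows at most polynomially on $S$, and has $O(0)=I$. Suppose that
\[
\ln\|O(it)\|\le\alpha(t),\qquad\ln\|O(\tfrac12+it)^\Gamma\|\le\beta(t)
\]
for measurable functions with $|\alpha(t)|\le ct^2$ and $|\beta(t)|\le c(1+t^2)$. Then every state $\rho_{AB}$ satisfies
\[
2\Esq(\rho)\ge\re\Tr\rho\,O'(0)-\int_{\mathbb R}\frac{\pi\alpha(t)}{\sinh^2\pi t}\,dt-\int_{\mathbb R}\frac{\pi\beta(t)}{\cosh^2\pi t}\,dt.
\]
\end{lemma}

\begin{proof}
Let $\psi_{ABE'F}$ be a pure extension of $\rho$, and put $\mu_{AE'}=\psi_{AE'}+\epsilon I$ and $\nu_{AF}=\psi_{AF}+\epsilon I$ with $\epsilon>0$. Define
\[
\varphi(z)\equiv\bra\psi\,\mu_{AE'}^{z}\,\nu_F^{-z}\,O(z)\,\mu_{E'}^{-z}\,\nu_{AF}^{z}\,\ket\psi.
\]
Imaginary powers are unitary, so $\ln|\varphi|\le\alpha$ on the left edge. By Lemma~\ref{lem:norm}, $\ln|\varphi|\le\beta$ on the right edge. Hirschman's form of the three-lines theorem \cite{H52}, which applies to functions of polynomial growth, gives for $0<x<1/2$
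\[
\ln|\varphi(x)|\le\sin(2\pi x)\int_{\mathbb R}\left[\frac{\alpha(t)}{\cosh2\pi t-\cos2\pi x}+\frac{\beta(t)}{\cosh2\pi t+\cos2\pi x}\right]dt.
\]
Divide by $x$ and let $x\downarrow0$. The left side tends to $\re\varphi'(0)$ because $\varphi(0)=1$. By dominated convergence, the right side tends to the sum of the two integrals in the statement. Finally, $\varphi'(0)\to\Tr\rho\,O'(0)-H(A|E')_\psi-H(A|F)_\psi$ as $\epsilon\downarrow0$. The claim follows from (\ref{eq:def}).
\end{proof}

\subsection{Bounds in terms of the singlet fraction}

Let $\EE$ denote the average over $t$ with probability density $(\pi/2)/\cosh^2\pi t$. This is a logistic distribution, for which
\begin{equation}
\EE\,e^{2iLt}=\frac{L}{\sinh L},\qquad\EE\,t^2=\frac1{12},\qquad\EE\,t^4=\frac7{240}.\label{eq:logistic}
\end{equation}
For $v\in\mathbb C$ put $\Theta(v)\equiv\max\{|1+(d-1)v|,\,|1-(d+1)v|\}$. Then $\Theta\ge1$, and expanding the squares gives
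\begin{equation}
\Theta(v)^2=|1+(d-1)v|^2+4d\,\big(|v|^2-\re v\big)_+.\label{eq:theta}
\end{equation}

\begin{corollary}\label{cor:scalar}
Let $v$ be analytic near $S$ and bounded on $S$, with $v(0)=1$, $|v(it)|=1$, and $v'(0)=-2\ell$. Every state on $\mathbb C^d\otimes\mathbb C^d$ with $\Tr\rho\Phi=f$ satisfies
\[
\Esq(\rho)\ge\ln d-\ell(1-f)-\EE\ln\Theta\big(v(\tfrac12+it)\big).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:interp} to $O=\Phi+v\,(I-\Phi)$, which is unitary on the left edge. Since $d\,\Phi^\Gamma$ is the swap, $O^\Gamma$ is normal with eigenvalues $v\pm(1-v)/d$. Its norm is $\Theta(v)/d$.
\end{proof}

\begin{theorem}\label{thm:strict}
Every state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$ with $f=\Tr\rho\Phi\in(1/d,1)$ satisfies $\Esq(\rho)>R_d(f)$.
\end{theorem}

\begin{proof}
Define $\ell>0$ by $e^{-\ell}=(1-f)/((d-1)f)$. Then
\[
R_d(f)=\ln d-\ell(1-f)-\ln\big(1+(d-1)e^{-\ell}\big).
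\]
It therefore suffices to find a function $v$ as in Corollary~\ref{cor:scalar} whose values on the right edge satisfy
\begin{equation}
\EE\ln\Theta(v)<\ln\big(1+(d-1)e^{-\ell}\big).\label{eq:goal}
\end{equation}

\emph{The case $\ell\le4/5$.} Take $v(z)=e^{-2\ell z}$. Put $\kappa=e^{-\ell}$ and $X=1-\cos2\ell t$. Then
\begin{align*}
\EE\,\Theta(v)^2-\big(1+(d-1)\kappa\big)^2
&=-2(d-1)\kappa\,\EE X+4d\kappa\,\EE\big(X-(1-\kappa)\big)_+\\
&\le-2(d-1)\kappa\left[\EE X-\frac{\EE X^2}{1-\kappa}\right]\\
&\le-2(d-1)\kappa\,\ell^2\left[\frac16-\frac{7\ell^2}{360}-\frac{7\ell}{40}\right].
\end{align*}
The equality is (\ref{eq:theta}). The first inequality uses $(X-\gamma)_+\le X^2/(4\gamma)$ and $d\le2(d-1)$. The second uses $\theta^2/2-\theta^4/24\le1-\cos\theta\le\theta^2/2$, the moments in (\ref{eq:logistic}), and $1-e^{-\ell}\ge2\ell/3$ for $\ell\le4/5$. The last bracket exceeds $0.01$ in this range, so Jensen's inequality gives (\ref{eq:goal}).

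\emph{The case $\ell>4/5$.} Define $L>0$ by $L\tanh(L/2)=\ell$, and now put $\kappa=e^{-L}$. At $L=\ln(2+\sqrt3)$ we have $L\tanh(L/2)=L/\sqrt3<4/5$, and therefore $\kappa<2-\sqrt3$. Take
\[
v(z)=\frac{e^{-2Lz}+\kappa}{1+\kappa e^{-2Lz}},
\]
which has modulus one on the left edge, $v(0)=1$, and $v'(0)=-2\ell$. On the right edge, with $\xi=e^{-2iLt}$,
\[
v=\frac{\kappa(1+\xi)}{1+\kappa^2\xi},\qquad\re v-|v|^2=\frac{\kappa(1-\kappa)^2(1+\re\xi)}{|1+\kappa^2\xi|^2}\ge0.
\]
Hence $\Theta(v)=|1+(d-1)v|$. Define $\Lambda(s)\equiv\exp\EE\ln|1+s\xi|$. Appendix~\ref{app:convex} shows that $\Lambda$ is strictly convex on $(0,1]$ and that $\kappa\Lambda(1)=e^{-\ell}\Lambda(\kappa^2)$. With $r=(d-1)\kappa$, we obtain
\[
\exp\EE\ln\Theta(v)=\frac{1+r}{\Lambda(\kappa^2)}\,\Lambda\!\left(\frac{\kappa^2+r}{1+r}\right)<\frac{\Lambda(\kappa^2)+r\Lambda(1)}{\Lambda(\kappa^2)}=1+(d-1)e^{-\ell},
\]
which is (\ref{eq:goal}).
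\end{proof}

\subsection{Weakly violated witnesses}

Near the separable states a different choice of $O(z)$ does better. We will see that its constant is optimal.

\begin{lemma}\label{lem:witness}
Fix the dimensions of $A$ and $B$. Let $\rho_j$ be states, and let $W_j$ be a bounded sequence of Hermitian operators with $W_j^\Gamma\ge0$. Suppose that $\delta_j\equiv-\Tr\rho_jW_j$ is positive and tends to zero, and that $\Tr\rho_jW_j^2\to V>0$. Then
\[
\liminf_{j\to\infty}\frac{\Esq(\rho_j)}{\delta_j^2}\ge\frac{\pi^2}{8V}.
\]
\end{lemma}

\begin{proof}
Fix $s\in(0,1)$ and define
\[
g(z)\equiv\frac{\tan\pi z}{\pi},\qquad g_s(z)\equiv g(sz),\qquad h(z)\equiv\frac{g(z)}{\pi^2}-\Big(\frac12-z\Big)g(z)^2.
\]
The two poles in $h$ at $z=1/2$ cancel. Thus $g_s$ and $h$ are analytic near $S$, and on $S$ the function $g_s$ is bounded and $h=O(1+|z|)$. Both vanish at $0$, with $g_s'(0)=s$ and $h'(0)=1/\pi^2$. For $W=W_j$ and $0<\lambda\le1$, take
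\[
O(z)=I-\lambda g_s(z)W-\lambda^2h(z)W^2.
\]
Below, $c$ denotes constants independent of $j$, $\lambda$, and $t$.

On the left edge, $g=i\gamma$ and $g_s=i\gamma_s$, where $\gamma=\tanh(\pi t)/\pi$ and $|\gamma_s|\le|\gamma|\le|t|$. Moreover $\re h=\gamma^2/2$ and $|h|\le|t|$. For an eigenvalue $w$ of $W$, the corresponding eigenvalue of $O(it)$ has squared modulus
\[
\big(1-\tfrac12\lambda^2w^2\gamma^2\big)^2+\big(\lambda w\gamma_s+\lambda^2w^2\im h\big)^2\le1+c\lambda^3t^2.
\]
So we may take $\alpha(t)=c\lambda^3t^2$.

On the right edge, $h$ is purely imaginary and $\re g_s>0$. With $P=W^\Gamma\ge0$ and the Hermitian operator $Q=(W^2)^\Gamma$,
\[
O^\Gamma=(I-\lambda g_sP)(I-\lambda^2hQ)-\lambda^3g_sh\,PQ.
\]
The second factor has norm at most $1+c\lambda^4(1+t^2)$. The first has norm at most $1+c\lambda^2$, and at most $1$ outside the set
\[
T_\lambda=\big\{t:\ 2\re g_s<\lambda|g_s|^2\sup\nolimits_j\|W_j^\Gamma\|\big\}.
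\]
So we may take $\beta(t)=c\lambda^2\mathbf 1_{T_\lambda}(t)+c\lambda^3(1+t^2)$.

The sets $T_\lambda$ decrease to the empty set as $\lambda\downarrow0$. Lemma~\ref{lem:interp} therefore gives, uniformly in $j$,
\[
2\Esq(\rho_j)\ge s\lambda\delta_j-\frac{\lambda^2}{\pi^2}\Tr\rho_jW_j^2-o(\lambda^2).
\]
Choose $\lambda=\pi^2s\delta_j/(2V)$, let $j\to\infty$, and then let $s\uparrow1$.
\end{proof}

\section{Upper bounds from bosonic extensions}

We now construct weakly entangled states that have small conditional mutual information. They start as Gaussian states and are then mapped locally to finite dimension. Throughout this section, $q\equiv u(1-u)$ for $u\in[0,1]$.

\begin{lemma}\label{lem:gauss}
Given $K>0$ and finitely many pairs $\gamma_j,s_j>0$, put
\[
w(u)=\sum_j\frac{\gamma_j\,q}{s_j+q},\quad m=\sum_j\gamma_j,\quad n=\sum_j\frac{2\gamma_j\sqrt{s_j}}{\sqrt{1+4s_j}},\quad\eta=\max\{K,K^{-1}\}\sum_j\frac{\gamma_j}{\sqrt{s_j}}.
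\]
If $\eta<1/2$, there is a centered Gaussian state $\tau_{ABE'}$, with single modes $a,b$ on $A,B$ and finitely many modes on $E'$, such that
\[
\langle a^\dagger a\rangle=n/K,\qquad\langle b^\dagger b\rangle=nK,\qquad\langle ab\rangle=m,\qquad\langle a^2\rangle=\langle b^2\rangle=\langle a^\dagger b\rangle=0,
\]
and
\[
I(A;B|E')_\tau\le\frac1{1-2\eta}\int_0^1\frac{w^2}{q}\,du.
\]
\end{lemma}

\begin{proof}
We first rewrite the usual entropy formula for Gaussian states \cite{WPG12}. Let $V$ be real symmetric, let $J$ be a diagonal matrix of signs, and put $M(u)=V+(u-\frac12)J$. Consider the covariance matrix with position block $V$ and momentum block $JVJ$, in units where the vacuum has variance $1/2$. It satisfies the uncertainty relation exactly when $M(0)\ge0$ and $M(1)\ge0$. Its symplectic eigenvalues $\sigma_i$ are the moduli of the eigenvalues of $JV$, so that $\det M(u)=\prod_i(\sigma_i\pm(u-\frac12))$ for suitable signs. Since
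\[
1+\int_0^1\ln\big(\sigma\pm(u-\tfrac12)\big)du=(\sigma+\tfrac12)\ln(\sigma+\tfrac12)-(\sigma-\tfrac12)\ln(\sigma-\tfrac12),
\]
the Gaussian state has entropy
\begin{equation}
H=(\text{number of modes})+\int_0^1\ln\det M(u)\,du.\label{eq:logdet}
\end{equation}
Reduced states correspond to principal submatrices.

Define $y_j>0$ by $y_j(1+y_j)=s_j$. Then $1+2y_j=\sqrt{1+4s_j}$ and $(y_j+u)(y_j+1-u)=s_j+q$. Put $\nu_j=\gamma_j\sqrt{s_j}/(1+2y_j)$, so that $n=2\sum_j\nu_j$. Give $E'$ two modes for each $j$, and let the nonzero blocks of the symmetric matrix $M(u)$ be
\begin{gather*}
M_{AB}=\begin{bmatrix}n/K+u&m\\ m&nK+1-u\end{bmatrix},\qquad
M_{j}=\begin{bmatrix}y_j+u&0\\0&y_j+1-u\end{bmatrix},\\
M_{AB,j}=\sqrt{\nu_j}\begin{bmatrix}\sqrt{y_j/K}&\sqrt{(1+y_j)/K}\\ \sqrt{(1+y_j)K}&\sqrt{y_jK}\end{bmatrix}.
\end{gather*}
The Schur complement of the $E'$ block is
\[
\Sigma(u)=M_{AB}-\sum_jM_{AB,j}M_j^{-1}M_{AB,j}^T=\begin{bmatrix}u(1+\zeta/K)&w\\ w&(1-u)(1-K\zeta)\end{bmatrix},\qquad\zeta=\sum_j\frac{\nu_j(1-2u)}{s_j+q}.
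\]
We have $\max\{K,K^{-1}\}|\zeta|\le\eta$, and $w\le\eta\sqrt q/2$ because $s_j+q\ge2\sqrt{s_jq}$. For $0<u<1$, the diagonal of $\Sigma$ is therefore positive and
\[
\det\Sigma\ge q\big[(1-\eta)^2-\eta^2/4\big]\ge q(1-2\eta)>0.
\]
By continuity $M(u)\ge0$ on $[0,1]$, so the state exists. It has the stated moments, and (\ref{eq:logdet}) gives
\[
I(A;B|E')=\int_0^1\ln\frac{\Sigma_{11}\Sigma_{22}}{\det\Sigma}\,du=\int_0^1\ln\Big(1+\frac{w^2}{\det\Sigma}\Big)du\le\frac1{1-2\eta}\int_0^1\frac{w^2}{q}\,du.\qedhere
\]
\end{proof}

To first order, the entanglement of $\tau_{AB}$ is governed by $m-n$. The next lemma chooses $w$ to make the cost small for a given value of this difference.

\begin{lemma}\label{lem:profile}
For every $\vartheta>0$ there are fixed $s_j$, and weights $\gamma_j$ proportional to a parameter $\varepsilon>0$, such that
\[
2(m-n)=\varepsilon,\qquad\int_0^1\frac{w^2}{q}\,du\le(1+\vartheta)\frac{\pi^2\varepsilon^2}{4}.
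\]
\end{lemma}

\begin{proof}
Partial fractions and the identity $\int_0^1du/(\pi\sqrt q\,(y+u))=1/\sqrt{y(1+y)}$ give
\[
m-n=\frac1\pi\int_0^1\frac{w}{\sqrt q}\,du.
\]
Now consider the representation
\[
\sqrt q=\frac1\pi\int_0^\infty\frac{q}{s+q}\,\frac{ds}{\sqrt s}.
\]
The integrand decreases in $s$. Finite right-endpoint Riemann sums are thus functions $w_0\le\sqrt q$ of the form in Lemma~\ref{lem:gauss}, and they can be chosen to converge pointwise to $\sqrt q$. They satisfy $\int w_0^2/q\le1$, while $m_0-n_0\to1/\pi$ by dominated convergence. Take a sufficiently accurate $w_0$ and set $w=\varepsilon w_0/(2(m_0-n_0))$.
\end{proof}

To pass to finite dimension we need a few matrix elements. Write $n_A=n/K$, $n_B=nK$, and $p=[(1+n_A)(1+n_B)-m^2]^{-1}$. On coherent states,
\[
\bra{\alpha,\beta}\tau_{AB}\ket{\alpha,\beta}=p\exp\big(-p\big[(1+n_B)|\alpha|^2+(1+n_A)|\beta|^2-2m\re\alpha\beta\big]\big).
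\]
Multiplying by $e^{|\alpha|^2+|\beta|^2}$ and expanding gives, in the number basis,
\begin{equation}
\tau_{00,00}=p,\quad\tau_{11,00}=mp^2,\quad\tau_{10,10}=p-p^2(1+n_B),\quad\tau_{01,01}=p-p^2(1+n_A).\label{eq:fock}
\end{equation}
For a system of $k$ modes, let $\Pi$ project onto the span of the vacuum $\ket0$ and the $k$ one-photon states. We identify this span with $\mathbb C^{k+1}$, and call the channel $X\mapsto\Pi X\Pi+\Tr[(I-\Pi)X]\proj0$ \emph{truncation}.

\begin{corollary}\label{cor:block}
Fix $\vartheta>0$. For small $\varepsilon>0$, uniformly for $K$ in a compact subset of $(0,\infty)$, there is a two-qubit state
\[
\tau=\Big(1-\frac nK-nK\Big)\proj{00}+\frac nK\proj{10}+nK\proj{01}+m\big(\ket{00}\bra{11}+\ket{11}\bra{00}\big)+O(\varepsilon^2)
\]
with $m,n=O(\varepsilon)$, $2(m-n)=\varepsilon$, and $\Esq(\tau)\le(1+\vartheta+O(\varepsilon))\,\pi^2\varepsilon^2/8$.
\end{corollary}

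\begin{proof}
Use the parameters of Lemma~\ref{lem:profile}, for which $\eta=O(\varepsilon)$, and truncate both $A$ and $B$. By (\ref{eq:fock}), the weight outside $\ket{00},\ket{10},\ket{01}$ is $O(\varepsilon^2)$. The Gaussian state $\tau_{AB}$ commutes with $a^\dagger a-b^\dagger b$, so its only coherence within the two-qubit subspace is between $\ket{00}$ and $\ket{11}$. The expansion now follows from (\ref{eq:fock}), and the bound on $\Esq$ from Lemma~\ref{lem:gauss}.
\end{proof}

\section{Application to Pauli and depolarizing channels}

A qubit Pauli channel $\mathcal P(\rho)=\sum_{i=0}^3p_i\,\sigma^i\rho\,\sigma^i$ is entanglement breaking exactly when $\max_ip_i\le1/2$. The channel $\mathcal D_{d,f}$ has the isotropic Choi state $f\Phi+(1-f)(I-\Phi)/(d^2-1)$, and it is entanglement breaking exactly when $f\le1/d$ \cite{HH99}.

\begin{corollary}\label{cor:pauli}
Let $\mathcal N$ be either $\mathcal D_{d,f}$, or a qubit Pauli channel with $d=2$ and $f=\max_ip_i$. If $1/d<f<1$, then
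\[
Q_2(\mathcal N)\le P_2(\mathcal N)\le R_d(f)<\Esq(\mathcal N).
\]
\end{corollary}

\begin{proof}
Up to a local unitary, the Choi state has singlet fraction $f$. Combine Theorem~\ref{thm:strict} with (\ref{eq:plob}).
\end{proof}

The rest of this section measures the gap for the depolarizing channel. Write $e_d(f)\equiv\Esq(\mathcal D_{d,f})$. The squashed entanglement of the output is concave in the input density operator \cite[Lemma~5]{TGW14}. By covariance, the maximally entangled input is optimal, so $e_d(f)$ is the squashed entanglement of the isotropic state. In particular $e_d$ is convex, with $e_d(1/d)=0$ and $e_d(1)=\ln d$. It is thus nondecreasing on $[1/d,1]$, where
\begin{equation}
e_d(f)\le\frac{df-1}{d-1}\ln d.\label{eq:chord}
\end{equation}
Isotropic twirling \cite{HH99} shows that $e_d(\Tr\rho\Phi)\le\Esq(\rho)$ for every state $\rho$.

\subsection{Comparison with the relative entropy bound}

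\begin{theorem}\label{thm:ratio}
For $d\ge2$ and $1/d<f<1$, the ratio $e_d(f)/R_d(f)$ has the following properties.
\begin{enumerate}
\item[(a)] For fixed $d$, it tends to $\pi^2/4$ as $f\downarrow1/d$. Equivalently, $e_d(f)\sim\pi^2(df-1)^2/(8(d-1))$.
\item[(b)] It tends to $1$ along any sequence with $df\to\infty$.
\item[(c)] It is bounded above by a constant independent of $d$ and $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=d-1$ and $x=df-1$. Take $k$ copies of the state in Lemma~\ref{lem:gauss} with $K=1$, and truncate the $k$ modes of each party to $\mathbb C^d$. The resulting singlet fraction is at least
\[
\bra\Phi\tau_{AB}^{\otimes k}\ket\Phi\ge\frac{|\bra\Phi\tau_{AB}^{\otimes k}\ket{00}|^2}{\bra{00}\tau_{AB}^{\otimes k}\ket{00}}=\frac{p^k(1+kmp)^2}{d},
\]
by the Cauchy--Schwarz inequality and (\ref{eq:fock}). Since $p\ge e^{-2n}$, twirling and the monotonicity of $e_d$ give
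\begin{equation}
e_d(f)\le\frac{k}{2(1-2\eta)}\int_0^1\frac{w^2}{q}\,du\qquad\text{whenever}\quad1+x\le e^{-2kn}\big(1+kme^{-2n}\big)^2.\label{eq:upper}
\end{equation}

(a) With the parameters of Lemma~\ref{lem:profile}, the condition in (\ref{eq:upper}) reads $x\le k\varepsilon+O(\varepsilon^2)$. Hence $\limsup e_d(f)/x^2\le(1+\vartheta)\pi^2/(8k)$ for every $\vartheta>0$. For the opposite inequality, apply Lemma~\ref{lem:witness} with $W=I-d\Phi$, whose partial transpose is the identity minus the swap. On the isotropic state, $W$ has mean $-x$, and $W^2$ has mean $1-2df+d^2f\to k$. So $e_d(f)\sim\pi^2x^2/(8k)$, whereas $R_d(f)\sim x^2/(2k)$.

For (b) and (c), a single pair $(\gamma,s)$ is enough. We parametrize it by $M=k\gamma>0$ and $\theta=2\sqrt s/\sqrt{1+4s}\in(0,1)$. Then $n=\theta m$ and $\eta\le2M/(k\theta)$. With $y(1+y)=s$ we have $1+1/y\le4/\theta^2$, and so
\[
\int_0^1\frac{w^2}{q}\,du\le m^2\int_0^1\frac{du}{s+q}=\frac{2m^2\ln(1+1/y)}{1+2y}\le4m^2\ln\frac2\theta.
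\]
For $4M<k\theta$, (\ref{eq:upper}) becomes
\begin{equation}
e_d(f)\le\frac{2M^2\ln(2/\theta)}{k-4M/\theta}\qquad\text{whenever}\quad1+x\le e^{-2\theta M}\big(1+Me^{-2\theta M/k}\big)^2.\label{eq:single}
\end{equation}
We compare this with
\begin{equation}
R_d(f)\ge\frac{(1+x)\ln(1+x)-x}{d},\label{eq:Rlower}
\end{equation}
which follows by applying $a\ln(a/b)\ge a-b$ to the second term of (\ref{eq:plob}).

(b) Here $x\to\infty$ and $d\to\infty$, so $R_d(f)\ge(1-o(1))\,x\ln x/d$. Passing to a subsequence, we may assume that either $\ln x/\ln d\to1$ or $x/d\to0$. In the first case, (\ref{eq:chord}) gives $e_d(f)\le(1+o(1))\,x\ln x/d$. In the second, fix $\vartheta>0$ and take $M=e^{2\vartheta}\sqrt{1+x}$ and $\theta=\vartheta/M$. The condition in (\ref{eq:single}) holds once $k\ge2$, and $4M/\theta=o(k)$. Thus $e_d(f)\le(e^{4\vartheta}+o(1))\,x\ln x/d$. Since $\vartheta$ is arbitrary and the ratio always exceeds $1$, part (b) follows.

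(c) It suffices to show that every sequence of pairs $(d,f)$ has a subsequence on which the ratio is bounded. By (b), we may assume that $x\to x_0<\infty$.
\begin{itemize}
\item If $x_0=0$, take $\theta=1/2$ and $M=2x$. The condition in (\ref{eq:single}) eventually holds, because $e^{-M}(1+Me^{-M})^2=1+M+O(M^2)$. This gives $e_d(f)=O(x^2/d)$.
\item If $x_0>0$ and $d$ is bounded, then $e_d(f)=O(1/d)$ by (\ref{eq:chord}).
\item If $x_0>0$ and $d\to\infty$, fix $M>1$ with $e^{-2}(1+M)^2>1+x_0$ and take $\theta=1/M$. Then (\ref{eq:single}) gives $e_d(f)=O(1/d)$.
\end{itemize}
In each case (\ref{eq:Rlower}) is of the same order.
\end{proof}

For the qubit channel $\rho\mapsto(1-p)\rho+pI/2$ studied in \cite{TGW14}, part (a) says that the best squashed entanglement bound is asymptotic to $\pi^2(2-3p)^2/32$ as $p\uparrow2/3$. In this limit it exceeds both capacities by a factor of at least $\pi^2/4\approx2.47$.

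\subsection{Low noise}

At the other end of the noise range, it is asymptotically optimal to send the record of the error to $E'$ and to $F$ in equal superposition. This mirrors the balanced beam splitter used for the pure-loss channel in \cite{TGW14}.

\begin{theorem}\label{thm:low}
For fixed $d$ and $\varepsilon\downarrow0$,
\[
e_d(1-\varepsilon)=\ln d-\frac\varepsilon2\ln\frac{2e(d^2-1)}{\varepsilon}+O(\varepsilon^{3/2}).
\]
\end{theorem}

\begin{proof}
Put $N=d^2-1$. For the upper bound, let $U_1,\dots,U_N$ be the nonidentity Weyl unitaries on $A$. The isotropic state has the pure extension
\[
\ket\psi=\sqrt{1-\varepsilon}\,\ket\Phi\ket{00}_{E'F}+\sqrt{\frac{\varepsilon}{2N}}\sum_{j=1}^NU_j\ket\Phi\,\big(\ket{j0}+\ket{0j}\big)_{E'F}.
\]
The spectrum of $\psi_{E'}$ consists of $1-\varepsilon/2$ and $N$ copies of $\varepsilon/(2N)$. Hence $H(E')=\frac\varepsilon2\ln(2eN/\varepsilon)+O(\varepsilon^2)$. Next,
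\[
\psi_{AE'}=\frac{TT^\dagger}{d}+\frac\varepsilon2\,\frac Id\otimes\proj0,\qquad T=\sqrt{1-\varepsilon}\,I\otimes\ket0+\sqrt{\frac\varepsilon{2N}}\sum_jU_j\otimes\ket j.
\]
Since $T^\dagger T=(1-\varepsilon/2)I$, the weight of $\psi_{AE'}$ outside the $d$-dimensional range of $T$ is
\[
\frac\varepsilon2\Big(1-\frac{1-\varepsilon}{1-\varepsilon/2}\Big)=O(\varepsilon^2).
\]
Pinching with respect to this range cannot decrease entropy, so $H(AE')\le\ln d+O(\varepsilon^2\ln(1/\varepsilon))$. By symmetry $H(A|F)=H(A|E')$, and the upper bound follows.

For the lower bound, let $\kappa=e^{-L}$ be small and $\chi=e^{-2Lz}$. We apply Corollary~\ref{cor:scalar} to
\[
v=\frac{\chi\,Q(1/\chi)}{Q(\chi)},\qquad Q(\chi)=1+2\kappa^2\chi-\kappa^2\chi^2-2\kappa^4\chi^3.
\]
On $S$ we have $\kappa\le|\chi|\le1$, so $v$ is analytic and bounded there. It has modulus one on the left edge because $Q$ has real coefficients. From $Q'(1)=-6\kappa^4$ we get $\ell=L(1+O(\kappa^4))$. On the right edge $\chi=\kappa\xi$ with $\xi=e^{-2iLt}$, and
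\[
v=\kappa(\xi-\bar\xi)+2\kappa^2(1-\bar\xi^{\,2})+O(\kappa^4).
\]
Both $\re v$ and $|v|^2$ therefore equal $2\kappa^2(1-\re\xi^2)+O(\kappa^3)$. By (\ref{eq:theta}),
\[
\Theta(v)^2=1+2N\kappa^2(1-\re\xi^2)+O(\kappa^3).
\]
As $\EE\,\xi^2>0$, we conclude that $e_d(1-\varepsilon)\ge\ln d-\ell\varepsilon-N\kappa^2-O(\kappa^3)$. The choice $\kappa^2=\varepsilon/(2N)$ completes the proof.
\end{proof}

\begin{remark}
The hashing bound \cite{DW05} and (\ref{eq:plob}) show that both capacities equal $\ln d-\varepsilon\ln(1/\varepsilon)+O(\varepsilon)$. The deficit in Theorem~\ref{thm:low} is asymptotically half as large.
\end{remark}

\section{Application to weakly entangling qubit channels}

For qubits, the constant in Theorem~\ref{thm:ratio}(a) does not depend on the symmetry of the channel. Recall that the concurrence of a pure state $\ket\phi=\sum\phi_{ab}\ket{ab}$ is $2|\det(\phi_{ab})|$, and that $C(\rho)$ is its convex roof \cite{W98}. Recall also that a two-qubit state is separable exactly when its partial transpose is positive semidefinite \cite{HHH96}. The proof below uses the determinant-normalized witnesses that Verstraete associated with the concurrence \cite{V02}.

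\begin{theorem}\label{thm:qubit}
If entangled two-qubit states $\rho_j$ converge to a separable state of full rank, then
\[
\lim_{j\to\infty}\frac{\Esq(\rho_j)}{C(\rho_j)^2}=\frac{\pi^2}{8}.
\]
\end{theorem}

\begin{proof}
We drop the index $j$. All constants below are uniform for large $j$.

\emph{The witness.} Let $-\lambda<0$ be the least eigenvalue of $\rho^\Gamma$, with eigenvector $v$. Then $\lambda\to0$. The state $\sigma=(\rho+\lambda I)/(1+4\lambda)$ is separable, it satisfies $\sigma^\Gamma v=0$, and $\sigma\ge cI$ for some $c>0$. It follows that $\sigma^\Gamma$ has expectation at least $c$ in every product unit vector. Every two-dimensional subspace of $\mathbb C^2\otimes\mathbb C^2$ contains a product vector, so $\sigma^\Gamma\ge c$ on $v^\perp$. For the same reason, the direction of $v$ stays away from the product vectors. We may thus normalize $|\det(v_{ab})|=1$ and keep $\|v\|$ bounded. Put
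\[
W=(\proj v)^\Gamma,\qquad\delta=-\Tr\rho W=\lambda\|v\|^2,
\]
so that $W_{ab,a'b'}=v_{a'b}\,\bar v_{ab'}$ and $\rho=\sigma+O(\delta)$.

Decompose $\sigma=\sum_ip_i\proj{\alpha_i\beta_i}$ with $p_i>0$. The operator $W$ is nonnegative on product vectors and $\Tr\sigma W=0$, so its expectation vanishes in each $\ket{\alpha_i\beta_i}$. Local changes of basis preserve the form of $W$, together with $\|v\|$ and $|\det(v_{ab})|$. For each $i$, choose local bases in which $\ket{\alpha_i\beta_i}=\ket{00}$. Then $v_{00}=0$, and by adjusting phases we can arrange that $v_{10}=\sqrt{K_i}$ and $v_{01}=-1/\sqrt{K_i}$, where $\|v\|^{-2}\le K_i\le\|v\|^2$. In these bases,
\begin{equation}
W\ket{00}=-\ket{11},\qquad\bra{10}W\ket{10}=K_i,\qquad\bra{01}W\ket{01}=1/K_i.\label{eq:local}
\end{equation}

\emph{The lower bound.} The first relation in (\ref{eq:local}) gives $\Tr\sigma W^2=1$. So $\Tr\rho W^2\to1$, and Lemma~\ref{lem:witness} gives $\liminf\Esq(\rho)/\delta^2\ge\pi^2/8$.

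\emph{The upper bound.} Fix $\vartheta\in(0,1/2)$ and put $\varepsilon=\delta/(1-2\vartheta)$. Let $\tau_i$ be the state of Corollary~\ref{cor:block} with $K=K_i$, written in the $i$th pair of bases. By (\ref{eq:local}),
\begin{equation}
\tau_i=\proj{\alpha_i\beta_i}+O(\delta),\qquad\Tr\tau_iW=-\varepsilon+O(\delta^2).\label{eq:pieces}
\end{equation}
Define a Hermitian operator $\omega$ of unit trace by
\begin{equation}
\rho=(1-\vartheta)\sum_ip_i\tau_i+\vartheta\,\omega.\label{eq:mix}
\end{equation}
Then $\omega=\sigma+O(\delta)$, so $\omega$ is a state for large $j$. Moreover,
\[
\bra v\omega^\Gamma\ket v=\frac{(1-\vartheta)\varepsilon-\delta}{\vartheta}+O(\delta^2)=\varepsilon+O(\delta^2).
\]
Write $\omega^\Gamma$ in blocks with respect to $v$ and $v^\perp$. The corner is at least a positive constant times $\delta$, the off-diagonal block is $O(\delta)$, and the remaining block is at least $c/2$. Its Schur complement is positive for large $j$, so $\omega$ is separable. Convexity now gives
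\[
\limsup\frac{\Esq(\rho)}{\delta^2}\le\frac{1+\vartheta}{(1-2\vartheta)^2}\,\frac{\pi^2}{8},
\]
and we let $\vartheta\downarrow0$.

\emph{The concurrence.} It remains to show that $C(\rho)/\delta\to1$. For a pure state $\phi$, regard $v$ and $\phi$ as matrices and put $G=v\phi^\dagger$. Then
\[
\bra\phi W\ket\phi=|G_{00}|^2+|G_{11}|^2+2\re G_{01}\bar G_{10}\ge-2|\det G|=-C(\phi).
\]
Averaging over a decomposition of $\rho$ gives $C(\rho)\ge\delta$. Conversely, (\ref{eq:pieces}) also holds when $\tau_i$ is the pure state proportional to $\ket{00}+\frac\varepsilon2\ket{11}$, whose concurrence is at most $\varepsilon$. The state $\omega$ in (\ref{eq:mix}) is then again separable. Hence $C(\rho)\le\delta/(1-2\vartheta)$ for large $j$, and $\vartheta$ is arbitrary.
\end{proof}

The assumption of full rank cannot be removed, since $\Esq/C^2$ diverges along pure states that approach a product state.

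\begin{corollary}\label{cor:qubit}
Let $\mathcal N_j$ be qubit-to-qubit channels that are not entanglement breaking, and suppose that they converge to an entanglement-breaking channel whose Choi state has full rank. Then
\[
\lim_{j\to\infty}\frac{\Esq(\mathcal N_j)}{C(\mathcal N_j)^2}=\frac{\pi^2}{8}.
\]
In particular, $Q_2(\mathcal N_j)\le P_2(\mathcal N_j)\le(\pi^2/8+o(1))\,C(\mathcal N_j)^2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:qubit}, applied to the Choi states $\rho_j$, gives the lower bound. Any other pure input produces an output $2X_A\rho_jX_A^\dagger$ with $\Tr X^\dagger X=1$. Applying $X$ to each member of a decomposition of $\rho_j$ shows that this output has concurrence at most $2|\det X|\,C(\rho_j)\le C(\mathcal N_j)$.

Fix $\vartheta\in(0,1)$, and replace the optimal input density operator $\varrho_j$ by $(1-\vartheta)\varrho_j+\vartheta I/2$. By concavity in the input \cite[Lemma~5]{TGW14}, the new output has squashed entanglement at least $(1-\vartheta)\Esq(\mathcal N_j)$. The corresponding matrices $X$ have uniformly bounded inverses. The new outputs are therefore entangled, and all their limit points are separable and of full rank. Theorem~\ref{thm:qubit}, applied along convergent subsequences, gives $\limsup(1-\vartheta)\Esq(\mathcal N_j)/C(\mathcal N_j)^2\le\pi^2/8$. Let $\vartheta\downarrow0$.
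\end{proof}

\begin{remark}\label{rem:example}
For non-unital qubit channels, the order of the two converse bounds can be the opposite of that in Corollary~\ref{cor:pauli}. Let $E_R(\mathcal N)$ be the largest relative entropy of entanglement of an output of $\mathcal N$. For $0<a<1/2$, consider
\[
\mathcal N(\proj0)=\operatorname{diag}(1-a,a),\qquad\mathcal N(\proj1)=\operatorname{diag}(1-2a,2a),\qquad\mathcal N(\ket0\bra1)=\gamma\ket0\bra1,
\]
and let $\gamma\downarrow\gamma_0=\sqrt{a(1-2a)}$. Corollary~\ref{cor:qubit} applies, and Wootters's formula \cite{W98} gives $C(\mathcal N)=\gamma-\gamma_0$.

Let $\rho$ be the output for the input $(\sqrt3\ket{00}+\ket{11})/2$, and let $\sigma>0$ be its value at $\gamma_0$. Put $K=(\sigma_{10,10}/\sigma_{01,01})^{1/2}$ and
\[
W=K\proj{01}+K^{-1}\proj{10}-\ket{00}\bra{11}-\ket{11}\bra{00}.
\]
Then $W^\Gamma\ge0$ and $\delta=-\Tr\rho W=\frac{\sqrt3}{2}C(\mathcal N)$. The separable state $\rho+\Delta$ closest to $\rho$ in relative entropy satisfies $\Tr W\Delta\ge\delta$. It also satisfies $\Delta=O(\delta)$, by Pinsker's inequality and $D(\rho\|\sigma)=O(\delta^2)$. With $\mathcal J(X)=\int_0^1\sigma^sX\sigma^{1-s}ds$, Taylor expansion and the Cauchy--Schwarz inequality give
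\[
E_R(\mathcal N)\ge\tfrac12\Tr\Delta\,\mathcal J^{-1}(\Delta)-O(\delta^3)\ge\frac{\delta^2}{2\Tr W\mathcal J(W)}-O(\delta^3).
\]
As $a\downarrow0$, the span of $\ket{01},\ket{10}$ contributes $\sigma_{01,01}+\sigma_{10,10}\to1/4$ to $\Tr W\mathcal J(W)$. The contribution of the span of $\ket{00},\ket{11}$ tends to zero, because that block of $\sigma$ tends to $\frac34\proj{00}$. So for small fixed $a$ we have $\liminf E_R(\mathcal N)/C(\mathcal N)^2\ge1.4>\pi^2/8$, and $\Esq(\mathcal N)<E_R(\mathcal N)$ near the threshold.
\end{remark}

\section{Conclusion}

The weakness of the depolarizing bound in \cite{TGW14} has two sources, which can now be separated. The choice of squashing channel can be improved until the bound is within an absolute constant factor of the relative entropy bound, in every dimension and at every noise level. The remaining gap belongs to the method. It is strictly positive for $1/d<f<1$, and it is a factor of exactly $\pi^2/4$ at the entanglement-breaking threshold. For general qubit channels near a full-rank point of the threshold, the leading term of the optimal bound depends only on the concurrence.

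We have not found $\Esq(\mathcal D_{d,f})$ in closed form at intermediate noise, and we have not optimized the constant in Theorem~\ref{thm:ratio}(c). It would be interesting to know whether that constant is $\pi^2/4$. Another open problem is to find the threshold law near channels whose Choi state is singular.

\appendix

\section{Convexity of $\Lambda$}\label{app:convex}

Let $\kappa=e^{-L}<2-\sqrt3$, $\xi=e^{-2iLt}$, and $\Lambda(s)=\exp\EE\ln|1+s\xi|$. For $0<s<1$, expanding the logarithm and using (\ref{eq:logistic}) gives
\begin{equation}
\ln\Lambda(s)=\sum_{k\ge1}(-1)^{k+1}\frac{L\,s^k}{\sinh kL}=2L\sum_{j\ge0}\frac{y_j}{1+y_j},\qquad y_j\equiv s\kappa^{2j+1}.\label{eq:series}
\end{equation}
The formula extends to $s=1$ by dominated convergence, since $\sqrt s\,|1+\xi|\le|1+s\xi|\le2$. Replacing $s=1$ by $s=\kappa^2$ removes the first term of the last sum. Therefore
\[
\ln\frac{\kappa\Lambda(1)}{\Lambda(\kappa^2)}=-L+\frac{2L\kappa}{1+\kappa}=-L\tanh(L/2),
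\]
which is the identity used in Theorem~\ref{thm:strict}.

Now put $b_j=y_j/(1+y_j)^2$. Differentiating (\ref{eq:series}) twice gives
\begin{align*}
\frac{s^2\Lambda''(s)}{\Lambda(s)}&=4L^2\Big(\sum_jb_j\Big)^2-4L\sum_j\frac{b_jy_j}{1+y_j}\\
&=4L\sum_jb_j\left[L\Big(b_j+2\sum_{i>j}b_i\Big)-\frac{y_j}{1+y_j}\right].
\end{align*}
The first term in the bracket is the trapezoidal sum, with step $2L$, for
\[
\int_{-\infty}^{\ln y_j}\frac{e^u}{(1+e^u)^2}\,du=\frac{y_j}{1+y_j}.
\]
The integrand has second derivative $e^u(1-4e^u+e^{2u})/(1+e^u)^4$, which is positive for $e^u<2-\sqrt3$. Since $y_j\le\kappa$, the trapezoidal sum strictly exceeds the integral. Every bracket is thus positive, and $\Lambda''>0$ on $(0,1]$.

\end{document}
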